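# Extremes of standardized Shepp statistics over all windows for Gaussian input with concave variance function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a centered Gaussian process with stationary increments whose variance function $\sigma^2$ is concave and Hölder continuous at zero. Let $M(T)$ be the maximum of $(X(s+\tau)-X(s))/\sigma(\tau)$ over all windows in $[0,T]$ of length at least one. We give a variational formula for the almost sure growth of $M(T)$, and show that the classical rate $\sqrt{2\ln T}$ holds if and only if $\sigma(t^\theta)=o(\sigma(t))$ for every $\theta\in(0,1/2)$. When $\sigma^2(t)$ grows like $(\ln t)^p$, with a matching condition on its second derivative, we compute $\lim M(T)/\sqrt{\ln T}$ for all $p>0$, and we find the limit law, with an implicit centering, for all $p\ne3$. For $p>3$ this law is Gumbel. For $p<3$ it is not: it is built from two Gaussian multiplicative chaos measures, which are subcritical for $p<1$ and critical for $1\le p<3$.

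## 1. Introduction

Let $\{X(t),t\ge0\}$ be a centered Gaussian process with stationary increments and continuous paths. Put $\sigma^2(\tau)=\mathbb E(X(s+\tau)-X(s))^2$ and
$$Z(\tau,s)=\frac{X(s+\tau)-X(s)}{\sigma(\tau)}.$$
The maximum of $Z(\tau,s)$ over $\tau$ is the standardized Shepp statistic, named after Shepp (1971). Tan and Yang (2015) found the limit law of its maximum over $s\le T$ for fractional Brownian motion (fBm), with $\tau$ confined to a fixed interval $[a,b]$. Tan and Zheng (2019) studied more general inputs under the same restriction, which makes $Z$ locally stationary.

The statistic is used to detect a signal of unknown duration, and then no bound $b$ is available. The relevant quantity is
$$M(T)=\max\{Z(\tau,s):\ \tau\ge1,\ s\ge0,\ s+\tau\le T\}.$$
For Brownian input, Kabluchko (2007) proved the following.

**Theorem 1.1.** *If $X$ is a Brownian motion, then $P(a_T(M(T)-b_T)\le x)\to\exp(-e^{-x})$ as $T\to\infty$, where*
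$$a_T=\sqrt{2\ln T},\qquad b_T=a_T+a_T^{-1}\big[\tfrac32\ln\ln T-\ln(2\sqrt\pi)\big].$$

The discrete time version is due to Siegmund and Venkatraman (1995), and the corresponding strong law to Shao (1995). See Kabluchko and Wang (2014) for other random walks, and Kabluchko (2009) for Gaussian moduli of continuity.

The maximum in Theorem 1.1 comes from short windows. We ask when this picture survives dependence, and what replaces it otherwise. For concave $\sigma^2$ we obtain the growth of $M(T)$ in general, and an exact criterion for the rate $\sqrt{2\ln T}$. The criterion fails when $\sigma^2(t)\sim(\ln t)^p$, a family which contains $1/f$ noise ($p=1$). Under Assumptions A1 and A2 below, this family has three regimes.

| | $\lim M(T)^2/\ln T$ | maximizing window | limit law |
|---|---|---|---|
| $0<p<1$ | $4$ | of order $T$ | from subcritical chaos |
| $1\le p<3$ | $16p/(p+1)^2$ | of order $T$ | from critical chaos |
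| $p>3$ | $2+\big(\frac{p+1}{2p-2}\big)^{p-1}$ | $T^{\beta_p+o(1)}$, $0<\beta_p<1$ | Gumbel |

The closest earlier work concerns unstandardized maxima. Limit laws for log-correlated fields were proved by Madaule (2015), Bramson et al. (2016) and Ding et al. (2017). For scale-dependent variance, see Fels and Hartung (2020), Maillard and Zeitouni (2016) and Xie (2026). Maxima and minima were studied jointly by Cao and Le Doussal (2016) and Stasiński et al. (2021). To our knowledge the results below for $M(T)$, including the transition at $p=3$, are new.

Several ideas are borrowed. The variational formula is of the type found by Bovier and Kurkova (2004) for continuous random energy models. Lemma 4.4 is a level set estimate in the spirit of Biskup and Louidor (2019), proved by a truncation as in Berestycki (2017). Maillard and Zeitouni (2016) also obtain an implicit centering by averaging an unknown tail against a chaos measure. Ehrhard's inequality is applied to moderate deviations of Gaussian maxima in Chen (2026).

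Section 2 states the main results and Section 3 applies them. Section 4 contains the proofs, and the Appendix lists the known results that they use. We write $\Phi$ for the standard normal distribution function, $\Psi=1-\Phi$, and $\varphi_v$ for the $N(0,v)$ density.

## 2. Main Results

**Assumption A1:** $\sigma^2$ is concave on $[0,\infty)$, positive on $(0,\infty)$, and $\sigma^2(t)=O(t^\alpha)$ as $t\to0$ for some $\alpha>0$.

**Assumption A2:** $\sigma^2$ is twice continuously differentiable for large $t$, $\sigma^2(t)=o(t)$ as $t\to\infty$, and for some $p>0$,
$$-t^2(\sigma^2)''(t)=p(\ln t)^{p-1}\big(1+O(1/\ln t)\big),\qquad t\to\infty.$$

Concavity means that increments over disjoint intervals are nonpositively correlated. Under A1 there is a measure $\mu$ on $(0,\infty]$ such that
$$\sigma^2(t)=\int\min(t,\ell)\,\mu(d\ell).\tag{2.1}$$
Put $\nu_\tau(d\ell)=\min(\tau,\ell)\mu(d\ell)$, a measure of mass $\sigma^2(\tau)$. For $\tau\ge1$ and $E\ge0$, call a function $h\ge0$ *admissible for* $(\tau,E)$ if
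$$\frac12\int_{(q,\infty]}h^2\,d\nu_\tau\le E+2\ln\frac{\tau}{q\vee1}\qquad\text{for all }0<q\le\tau .$$
Let $R(\tau,E)$ be the supremum of $\int h\,d\nu_\tau$ over admissible $h$, and let
$$V(T)=\sup_{1\le\tau\le T}\frac{R(\tau,\ln(T/\tau))}{\sigma(\tau)}.$$

**Theorem 2.1.** *Under A1, almost surely $M(T)=V(T)+O((\ln T)^{3/10})$ as $T\to\infty$. Moreover, $\sqrt{2\ln T}\le V(T)\le2\sqrt{\ln T}$.*

Let $\hat\tau_T$ be the length of a window attaining $M(T)$. Put $\bar p=\max(p,1)$ and $d_p=4\sqrt{\bar p}/(\bar p+1)$. For $p\le3$, let $c_p=d_p$ and $\beta_p=1$. For $p>3$, let
$$x_p=\frac{p+1}{2(p-1)},\qquad c_p=\sqrt{2+x_p^{p-1}},\qquad \beta_p=\frac{p}{1+2x_p^{1-p}}.$$

**Theorem 2.2.** *Under A1 and A2, $M(T)/\sqrt{\ln T}\to c_p$ almost surely, and $\ln\hat\tau_T/\ln T\to\beta_p$ in probability.*

To describe the limit law for $p<3$, put
$$\gamma=\sqrt{2\min(p,1)},\qquad\kappa=\frac{4p}{\bar p+1}.$$
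Let $\mathcal Y_K(x)$ be a centered Gaussian field with independent increments in $K$ and
$$\mathbb E\,\mathcal Y_K(x)\mathcal Y_K(x')=\int_0^K(1-e^i|x-x'|)_+\,di .$$
The chaos measures of $\mathcal Y$ and $-\mathcal Y$ on $[0,1]$ are
$$\mathcal Z^\pm(dx)=\lim_{K\to\infty}e^{\pm\gamma\mathcal Y_K(x)-\gamma^2K/2}\,dx\qquad(\gamma<\sqrt2).$$
For $\gamma=\sqrt2$ the density is multiplied by $2K\mp\sqrt2\,\mathcal Y_K(x)$; see the Appendix. Given $\mathcal Y$, let $\{(x_a^+,z_a^+)\}$ and $\{(x_b^-,z_b^-)\}$ be independent Poisson processes with intensities $\mathcal Z^\pm(dx)e^{-z}dz$. Let $\mathcal W$ be an independent Brownian motion with $\mathbb E\mathcal W(x)^2=2x$, and define
$$\Theta_p=\sup_{x_b^-<x_a^+}\Big\{z_a^++z_b^-+\gamma\big(\mathcal W(x_a^+)-\mathcal W(x_b^-)\big)-\kappa\ln(x_a^+-x_b^-)\Big\}.$$

**Theorem 2.3.** *Suppose that A1 and A2 hold with $p\neq3$. There are constants $b_T\sim c_p\sqrt{\ln T}$ with the following properties as $T\to\infty$.*

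*(i) If $p<3$ and $a_T=2\sqrt{(\ln T)/\bar p}$, then $a_T(M(T)-b_T)$ converges in distribution to $\Theta_p$, and $T/\hat\tau_T$ is tight. The variable $\Theta_p$ is finite and does not have a Gumbel law of any location and scale.*

*(ii) If $p>3$ and $a_T=2\sqrt{\ln T}/c_p$, then $P(a_T(M(T)-b_T)\le x)\to\exp(-e^{-x})$ for all $x$.*

**Remark 2.1:** i). Shortening a window of length $T$ by a factor $e^{-i}$ creates $e^i$ positions for it. It also lowers the typical standardized height by $4i/(\bar p+1)$, in units of $1/a_T$. The two effects balance at $p=3$.

ii). The centering $b_T$ is defined implicitly in the proofs. At $p=3$ we obtain the strong law but not the fluctuations.

iii). Multiplying $X$ by a constant does not change $Z$. By rescaling time, the condition $\tau\ge1$ can be replaced by $\tau\ge a$ for any $a>0$.

**Example 2.1:** For every $p>0$, the function $\sigma^2(t)=\ln^p(t+e^p)-p^p$ satisfies A1 and A2.

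## 3. Applications

Theorem 2.1 determines exactly when the classical threshold is correct to first order.

**Proposition 3.1.** *Under A1, $M(T)/\sqrt{2\ln T}\to1$ almost surely (equivalently, in probability) if and only if*
$$\lim_{t\to\infty}\sigma(t^\theta)/\sigma(t)=0\qquad\text{for every }\theta\in(0,1/2).$$

**Example 3.1:** The criterion holds for fBm with Hurst index $H\le1/2$, and for finite sums of independent fBms of this kind. It also holds for concave $\sigma^2(t)$ of order $\exp((\ln t)^\beta)$, $0<\beta<1$, so slow variation alone does not change the constant. It fails for every stationary input satisfying A1.

**Example 3.2:** Let $\sigma^2(t)=\ln(1+t^\alpha)$ with $0<\alpha\le1$, a model of $1/f$ noise. Up to a constant factor, A1 and A2 hold with $p=1$. Hence $M(T)\sim2\sqrt{\ln T}$ almost surely, and $2\sqrt{\ln T}(M(T)-b_T)$ converges in law to $\Theta_1$. A test with threshold $(1+o(1))\sqrt{2\ln T}$ therefore gives a false alarm with probability tending to one.

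## 4. Proofs

Throughout, $n=\ln T$ is large, $D=n^{11/20}$, and $C,c$ denote positive constants which may change from line to line.

We use the cone construction of Bacry and Muzy (2003). Take a white noise on $\mathbb R\times(0,\infty)$ with control measure $\frac12dx\,\mu(d\ell)$. Let $X_S(t)$ be its value on $\{(x,\ell):\ell\in S,\ t<x\le t+\ell\}$. For unbounded $S$ only the increments are defined, and an atom of $\mu$ at infinity contributes an independent Brownian motion.

Then $X_S$ has variance function $\int_S\min(t,\ell)\mu(d\ell)$, disjoint sets $S$ give independent processes, and we may take $X=X_{(0,\infty]}$. For bounded $S$, the process $X_S$ is stationary with covariance $\frac12\int_S(\ell-|t|)_+\mu(d\ell)$. In particular, its range of dependence is $\sup S$.

If a centered Gaussian process has increment variances at most $v|t-s|$, then by Appendix (b),
$$P\big(\text{its oscillation on an interval of length }d\text{ exceeds }x\sqrt{vd}\big)\le Ce^{-cx^2}.\tag{4.1}$$
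This applies to $X_S$ with $v=\mu(S)$.

### 4.1 Proof of Theorem 2.1

We first note that
$$R(\tau,E)\le\sigma(\tau)\sqrt{2E+4\ln\tau},\qquad R(\tau,E+E')\le R(\tau,E)+\sigma(\tau)\sqrt{2E'}.\tag{4.2}$$
The first bound is the Cauchy–Schwarz inequality. For the second, write $h^2=h_1^2+h_2^2$, where $h_2$ carries the first $E'$ units of the cost $\frac12\int h^2d\nu_\tau$, counted from $\ell=\infty$ downwards. Then $h_1$ is admissible for $(\tau,E)$, and $h\le h_1+h_2$.

**Lemma 4.1.** *Let $1\le\tau\le T$ and $0\le E\le2n$.*

*(i) With probability at least $1-e^{-E}$, we have $|X(t)-X(s)|\le R(\tau,E+D)+1/n$ for all $s,t\in[0,2\tau]$ with $|t-s|\le\tau$.*

*(ii) If $E+D\le\ln(T/\tau)$, then with probability at least $1-n^{-2}$ some $[s,t]\subset[0,T]$ satisfies $\tau\le t-s\le(1+1/n)\tau$ and $X(t)-X(s)\ge R(\tau,E)-1/n$.*

**Proof:** Put $L=\sqrt n$ and $q_l=\tau e^{-(l+1)L}$. Let $m\ge1$ be minimal with $q_m\le e^{-L}$, so that $m\le L+1$ and $q_m\ge e^{-2L}$. Set $S_0=(q_0,\infty]$, $S_l=(q_l,q_{l-1}]$ and $\varsigma_l^2=\nu_\tau(S_l)$. Terms with $\varsigma_l=0$ are ignored.

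The process $X_{(0,q_m]}$ has increment variances at most $C\min(|t-s|,e^{-L})^\alpha$. By Appendix (b), it is bounded by $1/(4n)$ on $[0,2T]$ outside an event of probability $e^{-n^2}$.

(i) The variables $G_l=(X_{S_l}(t)-X_{S_l}(s))/\varsigma_l$ are independent, with variances at most one. Hence
$$P\Big(\tfrac12\sum_{l\le r}G_l^2>x\Big)\le n^{(m+1)/2}e^{-(1-1/n)x}.$$
For each $r\le m$, apply this on a net of pairs $(s,t)$ with mesh $q_rn^{-4}$. The net has at most $Cn^8(\tau/q_r)^2$ points. Since $\mu(S_l)\le\varsigma_l^2/q_r$ for $l\le r$, (4.1) shows that passing to the net changes each $G_l$ by at most $1/n$, outside an event of probability $e^{-cn^2}$.

Because $m\ln n=o(D)$, with probability at least $1-e^{-E}/2$ we have
$$\tfrac12\sum_{l\le r}G_l^2\le E+2\ln(\tau/q_r)+D/2+1\qquad\text{for all }r,s,t.$$
The function equal to $|G_l|/\varsigma_l$ on $S_l$, and to zero on $(0,q_m]$, is then admissible for $(\tau,E+D)$. Thus $\sum\varsigma_l|G_l|\le R(\tau,E+D)$.

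(ii) Take a nearly optimal $h$ and put $z_l^2=\int_{S_l}h^2d\nu_\tau$. By Cauchy–Schwarz and admissibility,
$$\sum_l z_l\varsigma_l\ge R(\tau,E)-\frac1{2n},\qquad \tfrac12\sum_{l\le r}z_l^2\le E+2(r+1)L .$$
Let $b=\lfloor e^L/3\rfloor$, and consider the points $2\sum_{l=2}^mi_lq_{l-1}\in[0,q_0]$ with integers $0\le i_l<b$. Two points which first differ in $i_l$ are at least $q_{l-1}$ apart. The covariance of $X_{(q_m,q_0]}$ at these points is therefore at most $\frac12\sum_{1\le l'<l}\varsigma_{l'}^2$.

By Slepian's inequality, the maximum over these points dominates the maximum of a branching walk. This walk has $b^{l-1}$ particles in generation $l$, with independent $N(0,\varsigma_l^2/2)$ steps. Put $\psi_l=\Psi(z_l/\sqrt2)\ge e^{-z_l^2/4}/n$. Apply the second moment method to the number of branches whose $l$-th step is at least $z_l\varsigma_l/2$ for every $l$. It shows that the maximum reaches $\frac12\sum_{l\ge1}z_l\varsigma_l$ with probability at least
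$$\varpi=\Big(\sum_{r=1}^m\frac1{b^{r-1}\psi_1\cdots\psi_r}\Big)^{-1},\qquad\text{and}\qquad \varpi^2\,\Psi(z_0)\ge e^{-E-D/2}.$$

Take $\lfloor T/3\tau\rfloor$ disjoint intervals of length $3\tau$ in $[0,T]$. In each, place a copy of the point set immediately to the left of the middle third, and another immediately to its right. Let $s$ minimize $X_{(q_m,q_0]}$ on the left copy, and let $t$ maximize it on the right copy. Call the interval successful if both extremes reach the above level in absolute value, and the standardized increment of $X_{S_0}$ over $[s,t]$ is at least $z_0$. That increment has variance at least $\varsigma_0^2$.

The process $X_{(q_m,q_0]}$ is independent on different copies. Increments of $X_{S_0}$ over disjoint intervals are nonpositively correlated, so by Slepian's inequality the successes are nonpositively correlated too. Their expected number is at least $e^{D/2}/4$, and Chebyshev's inequality completes the proof. $\Box$

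**Proof of Theorem 2.1:** Apply (i) with $E=\ln(T/\tau)+D$, for all $\tau=Te^{-l/n}\ge1$ with $l$ a nonnegative integer, and for $\lceil T/\tau\rceil$ translates. Concavity gives $\sigma^2(y\tau)\le y\sigma^2(\tau)$ for $y\ge1$. So, with probability at least $1-n^{-2}$, every window with length in $(\tau e^{-1/n},\tau]$ satisfies
$$Z\le R(\tau,\ln(T/\tau)+2D)/\sigma(\tau)+Cn^{-1/2}.\tag{4.3}$$
Together with (ii) and (4.2), this gives
$$V(Te^{-D})-1\le M(T)\le V(T)+C\sqrt D$$
outside an event of probability $2n^{-2}$.

Next, $V(Te^d)\le V(T)+4\sqrt d$ for $d\ge0$. For $\tau\le T$ this follows from (4.2). For $T<\tau\le Te^d$, the part of an admissible $h$ on $(T,\infty]$ contributes at most $2\sqrt d\,\sigma(\tau)$, and the rest is admissible for $(T,2d)$. The Borel–Cantelli lemma along integer $n$, with the monotonicity of $M$ and $V$, now proves the first claim.

The upper bound on $V$ follows from (4.2). For the lower bound, take $\tau=1$ and $h$ constant. $\Box$

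### 4.2 Proof of Theorem 2.2

Write $k=\ln\tau$ and $r=\ln\ell$. In the variable $r$, the measure $\nu_\tau$ has density $pr^{p-1}(1+O(1/r))$ on $[r_0,k]$, for a fixed $r_0$. It has bounded mass below $r_0$, and mass $\tau(\sigma^2)'(\tau)\sim pk^{p-1}$ above $k$.

Let $\theta(r)>0$ be continuous and nonincreasing, and constant on $r\le0$ and on $r\ge k$. Use $h\le h^2/(2\theta)+\theta/2$, and integrate the constraints against $d(1/\theta)$. This gives
$$R(\tau,E)\le\frac E{\theta(k)}+2\int_0^k\frac{dr}{\theta(r)}+\frac12\int\theta\,d\nu_\tau .\tag{4.4}$$

Let $p>1$. For $0<x\le1$ put $\theta_x=2/\sqrt{px^{p-1}}$ and
$$\phi(x)=\frac2p(x^{1-p}-x)-2(1-x),\qquad \rho(x)=d_px^{(p+1)/2}+\theta_x(1-x^p).$$
The function $\phi$ decreases from $\infty$ to $0$. We claim that
$$R(e^k,\phi(x)k)\sim\rho(x)k^{(p+1)/2},\qquad k\to\infty.\tag{4.5}$$
For the upper bound, take $\theta(r)=2/\sqrt{p\,((r\vee1)\wedge xk)^{p-1}}$ in (4.4).

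For the lower bound, take $h=(1-\eta)\theta$ on $[\eta k,k]$ and $h=0$ elsewhere, with $\eta$ small. This $h$ is admissible for large $k$. Indeed, $\frac12\theta^2pr^{p-1}$ equals $2$ below $xk$, is at least $2$ on $[xk,k]$, and has integral $(\phi(x)+2(1-x))k$ over $[xk,k]$. By monotonicity in $E$, (4.5) is locally uniform in $x$.

For $\tau=T^\beta$ with $\beta=1/(1+\phi(x))$, it follows that
$$\frac{R(\tau,\ln(T/\tau))^2}{n\,\sigma^2(\tau)}\to\frac{\rho(x)^2}{1+\phi(x)}.$$
Direct calculation gives $\rho'=\phi'/\theta_x$ and
$$2(1+\phi)-\theta_x\rho=4x\,\frac{p-1}{p+1}-2 .$$
Hence the limit has a unique maximum, at $x=\min\big(1,\frac{p+1}{2p-2}\big)$. There it equals $c_p^2>2$, and $\beta=\beta_p$. By (4.2), windows with $\beta$ near zero give a limit of at most $2+2\beta$.

We also need the following bounds, valid for all $p>0$, large $k$ and $0\le E\le k$:
$$\frac{R(e^k,E)}{\sigma(e^k)}\le d_p\sqrt k+\frac{\sqrt{\bar p}\,(E+C)}{2\sqrt k},\qquad \frac{R(e^k,C\ln k)}{\sigma(e^k)}\ge d_p\sqrt k-\frac C{\sqrt k}.\tag{4.6}$$
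For $p>1$ we have $\sigma^2(e^k)=k^p(1+O(1/k))$. The upper bound is (4.4) with $x=1$. For the lower bound, choose $h$ so that $\frac12h^2d\nu_\tau=2\,dr$ on $[r_0,k]$.

For $p\le1$, the upper bound follows from (4.2). For the lower bound take $h=2\sqrt k/\sigma(\tau)$. It is admissible provided that $w(r)=\nu_\tau(0,e^r]$ satisfies $w(r)/\sigma^2(\tau)\ge(r-C\ln k)/k$ on $[0,k]$. For $p=1$ this holds because $w(r)=r+O(\ln(r+2))$. For $p<1$ it holds because $w(r)/r$ is eventually decreasing and $w(k)=\sigma^2(\tau)(1-O(1/k))$.

Thus $V(T)\sim2\sqrt n$ for $p\le1$, while by (4.2) windows of length $T^\beta$ contribute at most $\sqrt{2(1+\beta)n}$. In every case, Theorem 2.1 and (4.3) give both claims. $\Box$

### 4.3 Proof of Theorem 2.3(ii)

Fix $\beta_p<\beta'<\beta''<\beta<1$, and $\eta>0$ with $(1+\eta)\beta_p<\beta'$ and $\beta<1-\eta$. Put $q=T^{\beta''}$ and $\Delta=T^\beta$. Let $\widetilde M(S)$ be the maximum of
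$$\big(X_{(0,q]}(s+\tau)-X_{(0,q]}(s)\big)/\sigma(\tau),\qquad 0\le s\le S,\quad 1\le\tau\le T^{\beta'}.$$
Let $S=T^y$ with $|y-1|\le\eta$. Since $\mu(q,\infty]\le\sigma^2(q)/q$, Theorem 2.2 and (4.1) show that, with probability tending to one,
$$\widetilde M(S-T^{\beta'})-T^{-c}\le M(S)\le\widetilde M(S)+T^{-c}.$$

Put $F(u)=P(\widetilde M(\Delta)\le u)$. Divide the $s$-axis into blocks of length $\Delta$ separated by gaps of length $2q$. The block maxima are independent. There are at least $\Delta/2q$ translates of this pattern with disjoint gaps. For one of them, the probability that $u$ is exceeded only in the gaps is at most $2q/\Delta$. Hence
$$\sup_u\big|P(\widetilde M(S)\le u)-F(u)^{S/\Delta}\big|\to0,$$
and the same holds with $\widetilde M(S-T^{\beta'})$ in place of $\widetilde M(S)$.

Apply the strong law of Theorem 2.2 for each $y$. It gives $-\ln(1-F(c_p\sqrt{yn}))\sim(y-\beta)n$ for $|y-1|<\eta$. So $\psi=\Phi^{-1}\circ F$ satisfies
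$$\psi(v\sqrt n)/\sqrt n\to\sqrt{2(v^2/c_p^2-\beta)}\qquad\text{for }v\text{ near }c_p .$$
By Ehrhard's inequality $\psi$ is concave, so its one-sided derivatives also converge, locally uniformly in $v$.

Choose $b_T$ with $1-F(b_T)=\Delta/T$. Then $b_T\sim c_p\sqrt n$, and $\psi\psi'\sim2\sqrt n/c_p=a_T$ on $b_T+o(\sqrt n)$. Therefore $(T/\Delta)(1-F(b_T+x/a_T))\to e^{-x}$, and the claim follows. $\Box$

### 4.4 Proof of Theorem 2.3(i)

We call $p<1$ the subcritical case and $1\le p<3$ the critical case. The plan is to cut the field at depth $j=\lfloor n^{3/5}\rfloor$. Since $D=o(j)$, Lemma 4.1 gives enough information on the fine part. Since $j=o(n^{2/3})$, the coarse part is nearly scale invariant.

Put $\lambda^2=4n/\sigma^2(T)$ in the subcritical case, and $\lambda^2=4(1+C_0j/n)/(pn^{p-1})$ in the critical case. Let $m_T=\frac12\lambda\sigma(T)d_p\sqrt n$. Then $\lambda\sigma(T)\sim a_T$ and $m_T\sim4n/(\bar p+1)$. For $0\le i\le3j$, define the independent processes
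$$Y_i(x)=\lambda X_{(Te^{-i},T]}(Tx),\qquad U_i(x)=\lambda X_{(0,Te^{-i}]}(Tx),$$
$$W(x)=\lambda\big(X_{(T,\infty)}(Tx)-X_{(T,\infty)}(0)\big).$$
Thus $U_0=Y_i+U_i$, the range of $U_i$ is $e^{-i}$, and $\lambda X(Tx)$ has the same increments as $W+U_0$. Let $\mathcal F_i$ be generated by $Y_l$, $l\le i$, and let $v_i=\operatorname{Var}Y_i(x)$.

By A2, $dv_i/di\to\gamma^2$ uniformly. In the critical case we fix $C_0$ so large that $2\le dv_i/di\le2+Cj/n$. Then
$$0\le v_i/2-i\le Ci^{1/3}\qquad\text{(critical case).}\tag{4.7}$$
The increments of $W+Y_i$ have variance at most $Ce^i|x-x'|$. For fixed $K$, comparison of covariances shows that $(W,Y_K)$ converges in law to $\gamma(\mathcal W,\mathcal Y_K)$ in $C[0,1]^2$. Also, uniformly in $0\le i\le j$,
$$2m_T\,\sigma(Te^{-i})/\sigma(T)=2m_T-(\kappa+o(1))i .\tag{4.8}$$
We put $\chi=4/(\bar p+1)$. Then $\kappa+\chi=2+\gamma^2$, and $\chi>1$ because $p<3$.

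**Cores.** Put $N=\lceil j^2e^j\rceil$ and $j'=j+4\ln j$. Divide the line into cells of length $1/N$, and remove from each a gap of length $1/(jN)$. The remaining intervals $Q$ are called *cores*, and $x_Q$ is the left endpoint of $Q$. Distinct cores are at least $e^{-j'}$ apart.

We shift this pattern by a random multiple of $1/(jN)$, uniform among the $j$ possibilities and independent of $X$. Any maximizer of interest then lies in a core with probability at least $1-1/j$. All estimates below are uniform in the shift. By (4.1),
$$P\big(Y_j\text{ oscillates by more than }j^{-1/4}\text{ on some core meeting }[0,1]\big)\le e^{-j},\tag{4.9}$$
and the same holds for $Y_j-Y_i$.

Let $\zeta=\zeta_Q=\max_QU_j$. Lemma 4.1 yields two rough bounds, the second uniform in $z\le4j$:
$$P\big(\max_{[0,1]}U_0>m_T-CD\big)\ge\tfrac13,\qquad P(\zeta>m_T-j-v_j/2+z)\le e^{-z+o(j)}.\tag{4.10}$$
For the first, use Lemma 4.1(ii) with $\tau=Te^{-2D}$ and $E=D$, together with (4.6) and (4.8). With probability tending to one, the difference between the maximum and the minimum of $U_0$ exceeds $2m_T-CD$. Now use symmetry.

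For the second, take two cores in $[0,3e^{-j}]$ at distance at least $e^{-j}$. The maximum of $U_j$ on one and of $-U_j$ on the other are independent copies of $\zeta$. With probability $1/2$, the increment of $W+Y_j$ between the two extremal points has the favorable sign. So Lemma 4.1(i) with $\tau=3Te^{-j}$ and $E=2z\ge0$ gives $\frac12P(\zeta>t)^2\le e^{-2z}$ whenever $2t\ge\lambda R(\tau,2z+D)+\lambda/n$. By (4.6) and (4.8), this last expression is at most $2m_T-2j-v_j+2z+o(j)$.

**The barrier.** Put $B_i(x)=v_i-Y_i(x)$. Under the tilted measure $\widetilde P$ with density $e^{Y_j(x)-v_j/2}$, the path $B(x)$ is a Brownian motion run with the clock $v_i$. Fix $A\ge1$. In the critical case, a path *survives* as long as it stays above $-A$. In the subcritical case, every path survives.

**Lemma 4.2.** *In the critical case, let $0\le i\le j$ and let $I$ be an interval of length $2e^{-i}$. Then, with $C$ independent of $A$,*
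$$P\big(B_l(x)-B_i(x)\le-A\text{ for some }x\in I,\ l\in[i,j]\big)\le CAe^{-A}.$$

**Proof:** We take $i=0$; the general case is identical after rescaling. For each integer $l$, cover $I$ by $O(e^l)$ intervals $[x,x+e^{-l}]$. Suppose that the first crossing occurs in such an interval at a depth in $[l,l+1]$. Then $B(x)$ has stayed in $[-A,\infty)$ up to depth $l$. Moreover, the oscillation $O$ of $B$ on $[l,l+1]\times[x,x+e^{-l}]$ is at least $B_l(x)+A$.

Tilt by $e^{Y_l(x)-v_l/2}$. The inverse density is at most $e^{B_l(x)-l}$, by (4.7). The tilt changes $O$ by a bounded amount, so $O$ has a uniformly Gaussian tail by Appendix (b). By the reflection principle, survival with $B_l(x)+A\le w$ has tilted probability at most $CAw^2(l+1)^{-3/2}$. The total probability is therefore at most
$$Ce^{-A}\sum_{l\ge0}\sum_{w\ge1}e^w\min\big\{Aw^2(l+1)^{-3/2},\,e^{-cw^2}\big\}.$$
The inequality $\min(a,b)\le a^{3/4}b^{1/4}$ completes the proof. $\Box$

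From now on, constants may depend on $A$ and on fixed levels $z$.

Let $k_v(b,w)=\varphi_v(w-b)$ in the subcritical case. In the critical case, multiply this by $1-e^{-2(b+A)_+(w+A)_+/v}$. Changing measure gives
$$P\big(B_j<y,\ \text{survival on }[i,j]\ \big|\ B_i=b\big)=e^{v_i/2-b}g_{i,b}(y),\tag{4.11}$$
where
$$g_{i,b}(y)=\int_{-\infty}^ye^{w-v_j/2}k_{v_j-v_i}(b,w)\,dw .$$

**The centering.** Fix $A_0$ for which the bound in Lemma 4.2 is below $1/10$. With $A=A_0$, let
$$\Lambda(u)=N\,\mathbb E\,g_{0,0}(\zeta+v_j-u).$$
This is the expected number of surviving cores per unit length with $Y_j(x_Q)+\zeta_Q>u$. It is continuous and decreases to zero. By (4.9) and (4.10), $\Lambda(m_T-CD)>1/5$. Also $\Lambda(m_T+j)\to0$, by (4.10) and the bound $g_{0,0}(y)\le\min(1,e^{y-v_j/2})$. So we can choose $u=u_T$ with
$$\Lambda(u)=1/5,\qquad m_T-CD\le u\le m_T+j.$$

Put $\xi=\xi_Q=\zeta_Q+v_j-u$. Then $Y_j(x_Q)+\zeta_Q>u+z$ is equivalent to $B_j(x_Q)<\xi_Q-z$. By (4.10), there is $\delta=\delta_n\to0$, with $\delta\ge j^{-1/20}$, such that
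$$P(\xi>w)\le\exp(v_j/2-j-w+\delta j),\qquad w\le2j.\tag{4.12}$$
Set $\varepsilon=\delta^{1/3}$ and $\pi_0(y)=e^{y-v_j/2}\varphi_{v_j}(y)$, and define:

| | $J$ | $\pi(y)$ | $H(b)$ |
|---|---|---|---|
| subcritical | $[-\varepsilon j,\varepsilon j]$ | $\pi_0(y)$ | $1$ |
| critical | $[j^{2/5},\varepsilon j]$ | $2y\pi_0(y)/v_j$ | $(b+A)_+$ |

We use four estimates on $g$.

- **(G1)** For all $\eta\le1$ and $i\le j$: $\ g_{i,b}(y)\le\exp(y-v_j/2+\eta(b-y)+\eta^2v_j/2)$.
- **(G2)** For $i\le j/2$ and $y\in J$: $\ g_{i,b}(y-z)\le C\pi(y)H(b)e^{C\varepsilon|b|}$.
- **(G3)** For bounded $i$ and $b$, uniformly in $y\in J$: $\ g_{i,b}(y-z)=\pi(y)(e^{-z}H(b)+o(1))$.
- **(G4)** In the critical case, for $i\le j/2$: $\ g_{i,b}(y)\le CH(b)(y+A)_+j^{-3/2}e^{y-v_j/2}$.

Here (G1) follows from $e^w\le e^{y+\eta(w-y)}$ for $w\le y$. The others follow from the formula for $k$, using $1-e^{-t}\le t$ and $\varphi_{v_j-v_i}(y-d)\le C\varphi_{v_j}(y)e^{C\varepsilon|d|}$ for $|y|\le2\varepsilon j$, with dominated convergence for (G3).

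Let $\omega=\omega_Q=\max_Q|Y_{j'}-Y_j|$. Call $Q$ *regular* if $\xi_Q\in J$ and $\omega_Q\le j^{1/4}$. The next lemma replaces precise tail asymptotics for the fine field.

**Lemma 4.3.** *Fix $A$ and $z$.*

*(i) $N\,\mathbb E[g_{0,0}(\xi-z);Q\text{ not regular}]\to0$. Moreover, $N\,\mathbb E[\pi(\xi);Q\text{ regular}]\to c_0$ for a constant $c_0>0$ independent of $A$ and $z$.*

*(ii) For $i\le j/2$ and $|b|\le\varepsilon j/2$, we have $N\,\mathbb E\,g_{i,b}(\xi-z)\le C(1+|b|)e^{C\varepsilon|b|}$.*

*(iii) $P(\xi>\min J-j^{1/4})\le e^{-j^{1/3}}$.*

**Proof:** We examine the contributions to $N\,\mathbb E\,g_{i,b}(\xi-z)$, for $i,b$ as in (ii).

*Step 1: $|\xi|>\varepsilon j$.* For $\varepsilon j<|\xi|\le2j$, use (4.12) and (G1) with $\eta=\pm\varepsilon/5$. Each unit interval contributes at most $Cj^2\exp(\delta j-\varepsilon^2j/20)$, and the sum tends to zero. For $\xi<-2j$, use (G1) with $\eta=0$. For $\xi>2j$, use (4.12) and the bound $g_{i,b}\le e^{|b|}$, which follows from (4.11). Both contributions tend to zero.

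*Step 2: $\xi<j^{2/5}$ in the critical case.* We first show that
$$P(\xi>w)\le Ce^dP(\xi>w+d)+Ce^{-\sqrt j},\qquad0\le d\le3\sqrt j.\tag{4.13}$$
Let $Y'=Y_{2j}-Y_j$, which has variance $v\ge2j$ and is an independent summand of $U_j$. On an interval of length $e^{-2j}$ we have $\mathbb Ee^{\max Y'}\le Ce^{v/2}$, by tilting at one point and (4.1). Hence $P(\max_QY'>v+\sqrt j)\le Ce^{-\sqrt j}$.

Replace $Q$ by a finite subset. For each of its points $x$, consider the event that $x$ maximizes $U_j$, that $\xi>w$, and that $Y'(x)\le v+\sqrt j$. Add to $Y'$ the function $d\operatorname{Cov}(Y'(x),Y'(\cdot))/v$. This function is largest at $x$, so the maximizer stays at $x$ and $\xi$ increases by $d$. On the event considered, the Cameron–Martin factor is
$$\exp\big(-dY'(x)/v-d^2/2v\big)\ge ce^{-d}.$$
The shifted events are disjoint for different $x$. Summing over $x$ and refining the subset proves (4.13).

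For $w'\in[\sqrt j,2\sqrt j]$ and $A=A_0$, we have $k_{v_j}(0,w')\ge c/j$. Since $\Lambda(u)=1/5$, some such $w'$ satisfies $Ne^{w'-v_j/2}P(\xi>w')\le C\sqrt j$. By (4.13) and (4.7),
$$Ne^{w-v_j/2}P(\xi>w)\le C\sqrt j,\qquad|w|\le j^{2/5}.\tag{4.14}$$
By (G4), the range $\xi<j^{2/5}$ thus contributes at most $CH(b)j^{-1/5}$.

*Step 3: consequences.* Apply Steps 1 and 2 and (G3) to the identity $\Lambda(u)=1/5$. We get $N\,\mathbb E[\pi(\xi);\xi\in J]\to c_0$, where $c_0=1/5$ in the subcritical case and $c_0=1/(5A_0)$ in the critical case. Now (G2) gives (ii). Part (iii) follows from (4.12) in the subcritical case, and from (4.14) and (4.7) in the critical case.

*Step 4: $\xi\in J$ and $\omega>j^{1/4}$.* For $|w|\le3\varepsilon j$ we have
$$N\pi_0(w)P(\xi>w)\le Cj^2 .$$
For $w<0$ in the critical case, this is immediate from (4.7). Otherwise it follows from $Ng_{0,0}(w)P(\xi>w)\le1/5$ and $g_{0,0}(w)\ge c\pi_0(w)/j$, with $A=A_0$.

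Define $\xi'$ like $\xi$, with $U_{j'}$ in place of $U_j$. Then $|\xi-\xi'|\le\omega$, and $\xi'$ is independent of $\omega$. By symmetry of $Y_{j'}-Y_j$, we have $P(\xi'>w)\le2P(\xi>w)$. Summing over integers $w$ and $l$,
$$N\,\mathbb E[\pi(\xi);\xi\in J,\omega>j^{1/4}]\le C\sum_{|w|\le\varepsilon j+1}\ \sum_{l\ge j^{1/4}}N\pi_0(w)P(\xi>w-l)P(\omega>l-1).$$
In this range $P(\omega>l-1)\le Ce^{-cl^2/\ln j}$, by Appendix (b). For $l\le\varepsilon j$, use $\pi_0(w)\le e^{2l}\pi_0(w-l)$ and the bound at the start of this step. For $l>\varepsilon j$, use $N\pi_0(w)\le e^{2j}$. The sum tends to zero, which with (G2) completes (i). $\Box$

For an interval $I\subset[0,1]$, put
$$S(y)=\frac1{N\pi(y)}\#\{Q\subset I:\ B_j(x_Q)<y-z,\ B(x_Q)\text{ survives up to }j\},$$
$$S_K=\frac1N\sum_{Q\subset I}\mathbf 1\{B(x_Q)\text{ survives up to }K\}\,H(B_K(x_Q))\,e^{Y_K(x_Q)-v_K/2}.$$

**Lemma 4.4.** *For fixed $A$ and $z$,*
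$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{y\in J}\mathbb E|S(y)-e^{-z}S_K|=0 .$$

**Proof:** Write $S(y)=N^{-1}\sum f(x_Q)$ and $f_i=\mathbb E[f\mid\mathcal F_i]$. By (4.11), (G2) and (G3), we have $\mathbb Ef\le C$ and $\mathbb E|\mathbb E[S(y)\mid\mathcal F_K]-e^{-z}S_K|\to0$ for fixed $K$. It remains to compare $S(y)$ with its conditional mean.

Use (G2) for $i\le j/2$, and (G1) with $\eta=y/v_j$ for $i>j/2$. This gives
$$f_i\le Ci^2(1+|B_i|)\exp(v_i/2-B_i+C\varepsilon|B_i|),\qquad 1\le i\le j.$$
Let $t_i=-(2-\gamma^2)i/8$ in the subcritical case, and $t_i=i^{0.35}$ in the critical case. By (4.7) and $dv_i/di\to\gamma^2$,
$$f_i\le C\exp(i-ci^{0.35})\qquad\text{on }\{B_i\ge t_i\}.$$
Let $\hat f=f\,\mathbf 1\{B_i\ge t_i\text{ for all integers }K\le i\le j\}$.

The paths at two points at distance at least $e^{-i}$ are conditionally independent given $\mathcal F_i$. For such points, and $K\le i\le j$,
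$$\mathbb E\hat f(x)\hat f(x')\le C\exp(i-ci^{0.35}).$$
With $i=j$, this bound holds for all pairs. There are at most $CN^2e^{-i}$ pairs of cores within distance $e^{1-i}$. Therefore
$$\mathbb E\operatorname{Var}\Big(N^{-1}\sum\hat f(x_Q)\,\Big|\,\mathcal F_K\Big)\le C\sum_{i\ge K}e^{-ci^{0.35}},$$
which is small for large $K$.

Finally we bound $\mathbb E(f-\hat f)$. Under the law with density $f/\mathbb Ef$, the variable $y-B_j$ is tight, uniformly in $y\in J$. Condition on $B_j$.

In the subcritical case, $B$ is then a Brownian bridge with slope $O(\varepsilon)$. So the event $B_i<t_i$ has probability at most $e^{-ci}$, which is summable.

In the critical case, $B+A$ is a three-dimensional Bessel bridge whose endpoint is at least $j^{2/5}/2$ with probability tending to one. We use Appendix (e). On $[0,j/2]$, compare with the bridge from $0$ to $0$. The probability of falling below $t_i+A$ for some $i\ge K$ tends to zero as $K\to\infty$, uniformly in $T$. On $[j/2,j]$, reverse time and compare with the bridge from $j^{2/5}/2$ to $0$. The probability of falling below $j^{0.35}+A$ there is $O(j^{-0.05})$.

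In both cases, $\lim_K\limsup_T\sup_y\mathbb E(f-\hat f)=0$. $\Box$

**Lemma 4.5.** *Put $u'=u+\ln c_0$. For any finite partition of $[0,1]$ into intervals $I$, the variables $\max_I(\pm U_0)-u'$ converge jointly in law to $\max\{z_a^\pm:x_a^\pm\in I\}$.*

**Proof:** Fix a level $z_I^\pm$ for each interval and each sign. For $Q\subset I$, let $\mathcal E_Q^+$ be the event that $Q$ is regular, $B(x_Q)$ survives, and $B_j(x_Q)<\xi_Q-z_I^+$. Define $\mathcal E_Q^-$ in the same way from $-X$.

Consider the event that $\max_I(\pm U_0)\le u+z_I^\pm$ for all $I$ and both signs. By the random shift, (4.9), Lemma 4.2 and Lemma 4.3(i), it agrees with the event that no $\mathcal E_Q^\pm$ occurs. This holds up to changes $o(1)$ in the levels and an exceptional probability $o(1)+CAe^{-A}$. The finitely many cores containing an endpoint of some $I$ are negligible.

Condition on $\mathcal F_j$. Each event $\mathcal E_Q^\pm$ is independent of the events for cores farther than $e^{-j}$ from $Q$, which leaves $O(j^2)$ neighbors. Its conditional probability $p_Q^\pm$ is at most $e^{-j^{1/3}}$, by Lemma 4.3(iii). The events $\mathcal E_Q^+$ and $\mathcal E_Q^-$ are disjoint, since they force opposite signs of $Y_j(x_Q)$.

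For $Q'\ne Q$, the event $\mathcal E_{Q'}^+$ implies $\xi'_{Q'}>\min J-j^{1/4}$. This last event depends only on $U_{j'}$ on $Q'$, so it is independent of $\mathcal E_Q^\pm$. The same argument applies to $\mathcal E_{Q'}^-$. Thus each joint probability is at most $2e^{-j^{1/3}}p_Q^\pm$. By Appendix (d), the conditional probability that no event occurs is $\exp(-\sum p_Q^\pm)$, up to an error $Cj^2e^{-j^{1/3}}\sum p_Q^\pm$.

Now
$$\sum_{Q\subset I}p_Q^+=N\,\mathbb E\big[\pi(\xi)S(\xi);\text{ regular}\ \big|\ \mathcal F_j\big],$$
with $z=z_I^+$ and $(\xi,\omega)$ independent of $\mathcal F_j$. By Lemmas 4.3(i) and 4.4, this is close in $L^1$ to $c_0e^{-z_I^+}S_K$. The same holds for the other sign.

On the event that all paths survive, $S_K$ is a Riemann sum of a continuous function of $Y_K$. Let $T\to\infty$, then $K\to\infty$, and finally $A\to\infty$. By Appendix (a), the probability converges to
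$$\mathbb E\exp\Big(-c_0\sum_{I,\pm}e^{-z_I^\pm}\mathcal Z^\pm(I)\Big),$$
which proves the lemma. $\Box$

**Lemma 4.6.** *Fix $\eta>0$. For large $T$, $0\le i\le\varepsilon j/10$ and $0\le z\le\varepsilon j/3$,*
$$P\big(\max_{[0,e^{-i}]}U_i>u-i-v_i/2+z\big)\le C_\eta e^{-z+\eta(z+i)}.$$

**Proof:** By the random shift, it suffices to consider the $O(Ne^{-i})$ cores meeting the interval, at the cost of a factor $2$. Restart all paths at depth $i$ from $b=v_i/2-i+z$, so that $|b|\le i+z\le\varepsilon j/2$. Outside the event in (4.9), an exceedance on $Q$ implies $B_j(x_Q)<\xi_Q+1$.

Take $A=1$. In the critical case $b\ge z$, so by Lemma 4.2 some path fails to survive with probability at most $C(1+z)e^{-z}$. By (4.11), the expected number of surviving exceedances is at most $Ce^{-z}N\,\mathbb E\,g_{i,b}(\xi+1)$. Now apply Lemma 4.3(ii). $\Box$

**Proof of Theorem 2.3(i):** Put $b_T=2u'/(\lambda\sigma(T))\sim d_p\sqrt n$. We may replace $a_T$ by the equivalent factor $\lambda\sigma(T)$. Fix $z$, and consider a window $[Tx,Tx']$ with $e^{-j}\le x'-x\le1$. By (4.8), the inequality $a_T(Z-b_T)>z$ is equivalent to
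$$(U_0+W)(x')-(U_0+W)(x)-2u'-(\kappa+o(1))\ln(x'-x)>z.\tag{4.15}$$
We treat three ranges of window lengths.

*Short windows.* Let $\tau=Te^{-i}$ with $\varepsilon j/20\le i\le\eta n$, where $\eta$ is small. Since $d_p>\sqrt{\bar p}$, (4.3) and (4.6) give, with probability tending to one,
$$Z\le d_p\sqrt n-(ci-CD)/\sqrt n$$
for all these windows. On the other hand, $b_T\ge d_p\sqrt n-CD/\sqrt n$ and $D=o(\varepsilon j)$. So none of them reaches $b_T+z/a_T$. By Theorem 2.2, windows with $i>\eta n$ attain $M(T)$ with probability tending to zero.

*Intermediate windows.* Let $3e^{-i}\le x'-x\le3e^{1-i}$, with an integer $1\le i\le\varepsilon j/10$. Divide the line into intervals of length $e^{-i}$. The points $x,x'$ lie in one of $O(e^i)$ pairs of these intervals, at distance at least $e^{-i}$.

For a given pair, the increment in (4.15) is at most
$$2(u-i-v_i/2)+z_1+z_2+O.$$
Here $z_1,z_2$ are independent copies of the excess in Lemma 4.6. The term $O$ is the oscillation of $W+Y_i$ over the pair; it is independent of $z_1,z_2$ and has a uniformly Gaussian tail. Since $2+\gamma^2-\kappa=\chi$, (4.15) forces
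$$z_1+z_2+O>(\chi-o(1))i+z-C.$$
Truncate $z_1$ and $z_2$ at this threshold, and apply Lemma 4.6 and the exponential Markov inequality. For any small $\eta>0$, all windows with $i\ge K$ together have exceedance probability at most
$$C_\eta\sum_{i\ge K}e^{i}\,e^{-(1-\eta)(\chi i+z)}\tag{4.16}$$
in the limit $T\to\infty$, with $C_\eta$ independent of $z\geq 0$. Since $\chi>1$, the series converges for small $\eta$. For each fixed $z$, the bound tends to zero as $K\to\infty$.

*Long windows.* Let $\Theta^{(K)}$ be the supremum defining $\Theta_p$, restricted to $x_a^+-x_b^-\ge e^{-K}$. Apply Lemma 4.5 on finer and finer partitions. The process $W$ is independent of $U_0$ and converges in $C[0,1]$. So the maximum of the left side of (4.15) over $x'-x\ge e^{-K}$ is asymptotically bounded in law between $\Theta^{(K-1)}$ and $\Theta^{(K+1)}$.

Since $\Theta^{(K)}\uparrow\Theta_p$, the three ranges together give $a_T(M(T)-b_T)\to\Theta_p$ in distribution. Taking $K=1$ in (4.16) shows that
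$$P(\Theta_p>z)\le C_\eta e^{-(1-\eta)z}$$
for every small $\eta>0$. In particular $\Theta_p$ is finite, and (4.16) also gives the tightness of $T/\hat\tau_T$.

Finally, restrict the supremum to $x_b^-<1/2<x_a^+$. This shows that $\Theta_p$ is at least the sum of two independent standard Gumbel variables and an independent finite variable. Hence $P(\Theta_p>z)\ge cze^{-z}$ for large $z$. A Gumbel tail is asymptotic to $Ce^{-az}$ for some $a>0$, which is incompatible with these two bounds. $\Box$

### 4.5 Proof of Proposition 3.1

By Theorem 2.1, it suffices to decide when $V(T)\sim\sqrt{2n}$.

Suppose that the condition holds, and fix $\theta<1/2$. Split an admissible $h$ at $\ell=\tau^\theta$. Since $\nu_\tau(0,q]\le\sigma^2(q)$, Cauchy–Schwarz gives
$$\frac{R(\tau,\ln(T/\tau))}{\sigma(\tau)}\le\sqrt{2n+2(1-2\theta)\ln\tau}+2\sqrt n\,\frac{\sigma(\tau^\theta)}{\sigma(\tau)}.$$
Use this for large $\tau$, and (4.2) for bounded $\tau$. Letting $\theta\uparrow1/2$ gives $V(T)\sim\sqrt{2n}$.

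Conversely, suppose that the condition fails for some $\theta'<1/2$, and take $\theta\in(\theta',1/2)$. By (2.1),
$$\sigma^2(\tau^{\theta'})\le\nu_\tau(0,\tau^\theta]+\tau^{\theta'-\theta}\sigma^2(\tau).$$
So $\nu_\tau(0,\tau^\theta]\ge\eta\sigma^2(\tau)$ for some $\eta\in(0,1)$ along a sequence $\tau\to\infty$. Put $T=\tau^{2/\eta}$, and let $h$ be the constant with $\frac12h^2\sigma^2(\tau)=n+(1-2\theta)\ln\tau$.

The constraints for $(\tau,\ln(T/\tau))$ clearly hold when $q\le\tau^\theta$. When $q>\tau^\theta$, they hold because $(1-\eta)(n+\ln\tau)\le n-\ln\tau$. Therefore $V(T)^2\ge(2+(1-2\theta)\eta)n$ along the sequence. $\Box$

## 5. Appendix

The following known results are used above.

**(a) Multiplicative chaos.** The measures defining $\mathcal Z^\pm$ converge weakly almost surely. The limits are finite, have no atoms, and give positive mass to every interval. For $\gamma=\sqrt2$, the limit without the linear factor is zero. See Kahane (1985), Duplantier et al. (2014) and, for the present kernel, Section 1.1 of Barral et al. (2015).

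**(b) Gaussian suprema** (Adler and Taylor, 2007). Let $G$ be a separable centered Gaussian process, and let $\mathcal N(\epsilon)$ be the covering numbers of its canonical metric.

- Dudley's bound: $\mathbb E\sup G\le C\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$.
- The Borell–TIS inequality: if all variances are at most $v$, then $P(\sup G>\mathbb E\sup G+x)\le e^{-x^2/2v}$ for $x>0$.
- Slepian's inequality: for a centered Gaussian vector with fixed variances, $P(G_i\le u_i\text{ for all }i)$ is nondecreasing in the covariances.

**(c) Ehrhard's inequality** (Ehrhard, 1983). For a bounded separable Gaussian process $G$, the function $u\mapsto\Phi^{-1}(P(\sup G\le u))$ is concave.

**(d) Poisson approximation** (Arratia et al., 1989). Let $\mathcal E_a$ be finitely many events with probabilities $p_a$. Suppose that each $\mathcal E_a$ is independent of the family of events indexed outside a set $N_a\ni a$. Then
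$$\Big|P(\text{no }\mathcal E_a\text{ occurs})-e^{-\sum p_a}\Big|\le\sum_a\sum_{b\in N_a}p_ap_b+\sum_a\sum_{b\in N_a\setminus\{a\}}P(\mathcal E_a\cap\mathcal E_b).$$

**(e) Bessel processes** (see Revuz and Yor, 1999). A Brownian bridge conditioned to stay positive is a three-dimensional Bessel bridge. Such bridges are reversible, and stochastically increasing in their endpoints. The bridge of duration $v$ from $a$ to $0$ has the law of $(1-t/v)\mathcal R(tv/(v-t))$, where $\mathcal R$ is the three-dimensional Bessel process started at $a$. Moreover, $P(\inf\mathcal R<r)=r/a$ for $r<a$, and $\mathcal R(t)/t^{2/5}\to\infty$ almost surely by the Dvoretzky–Erdős test.
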